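\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Bernstein--von Mises Theorem for the Cross-Fitted Bayesian Bootstrap in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bayesian bootstrap posterior for a targeted parameter of dimension $p$ when the nuisance parameter is estimated by cross-fitting on $N$ observations. Existing results give weak convergence to a Normal law for fixed $p$. We prove a finite-sample bound in Hellinger distance, and hence in total variation, for linear scores and a class of smooth non-linear scores. For fixed $p$ and a non-singular limit, the bound tends to zero under the assumptions that Sabbagh and Stephens use for weak convergence. Under standard moment bounds it is of order $p/\sqrt N$ plus nuisance terms, and the estimator can be coupled to the same Normal law at the same rate. The rate $p/\sqrt N$ is optimal. For scores with constant Jacobian, the condition $p^2/N\to0$ is necessary whatever the distribution of the data. With $K$ folds the threshold is $Kp=o(\sqrt N)$, and at this threshold a credible interval for a single coordinate can lose its coverage.
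\end{abstract}

\section{Introduction}

Let $O_1,\ldots,O_N$ be independent copies of $O$, and let a targeted parameter $\theta_0\in\R^p$ be identified by $\E m(O;\theta_0,h_0)=0$, where $h_0\in\mathcal H$ is an unknown nuisance parameter. Divide the sample into $K\ge2$ folds $I_1,\ldots,I_K$ of size $n=N/K$, and let $\hat h_k$ be an estimate of $h_0$ that does not use $I_k$. For positive weights $w$, write $\theta_k(w)$ for a solution of
\begin{equation}\label{eq:ee}
\sum_{i\in I_k}w_i\,m(O_i;\theta,\hat h_k)=0 .
\end{equation}
Equal weights give the cross-fitted estimator of \citet{CCD}, and weights $w^{(k)}\sim\mathrm{Dir}(1,\ldots,1)$ give a draw from the Bayesian bootstrap posterior \citep{Rubin}:
\[
\hat\theta=\frac1K\sum_{k=1}^K\theta_k(1/n,\ldots,1/n),\qquad
\hat\theta_{BB}=\frac1K\sum_{k=1}^K\theta_k(w^{(k)}).
\]
The vectors $w^{(k)}$ are independent of the data. They may be mutually independent or all equal. Let $\Pi$ be the conditional law of $\sqrt N(\hat\theta_{BB}-\hat\theta)$ given the data, where the data include any independent randomization used in fitting the $\hat h_k$.

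\citet{SS} prove a Bayesian/frequentist duality for this procedure: $\Pi$ and the law of $\sqrt N(\hat\theta-\theta_0)$ have the same Normal weak limit. Their result leaves two questions open. The classical Bernstein--von Mises theorem holds in total variation, and so controls the posterior probability of every Borel set. Is the same true of $\Pi$, which is not defined through a likelihood? And how many parameters can be targeted at once?

We answer both questions with one inequality. Under dimension-free moment bounds, the Hellinger distance from $\Pi$ to the Normal law is at most a constant multiple of
\[
\frac{Kp}{\sqrt N}+\text{nuisance errors}.
\]
The nuisance errors are those that appear in the assumptions of \citet{SS}, with no additional factor of $p$, and there are no logarithmic factors.

Section~\ref{sec:fixed} reviews what is known. Section~\ref{sec:main} contains the bound, its consequence for coverage, and the converse results. Section~\ref{sec:plm} applies the bound to a partially linear model with a heterogeneous treatment effect. The proofs are in the appendices.

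\section{Bootstrap consistency in fixed dimension}\label{sec:fixed}

Throughout, $m$ is continuously differentiable in $\theta\in\R^p$, and the matrices
\[
M=\E\,\partial_\theta m(O;\theta_0,h_0),\qquad V=\E\{m(O;\theta_0,h_0)m(O;\theta_0,h_0)^\top\}
\]
exist and are invertible. Put $\Sigma=M^{-1}VM^{-\top}$. The result that we improve is the following.

\begin{theorem}[\citealp{SS}, Theorem 2]\label{thm:SS}
Let $p$ and the law of $O$ be fixed, let $K=2$, and let $m$ be linear in $\theta$. Under Assumptions 1--4 of that paper, the law of $\sqrt N(\hat\theta-\theta_0)$ converges weakly to $\Nor(0,\Sigma)$, and so does $\Pi$ in probability.
\end{theorem}

The most general result of this kind that we know is due to \citet{LH}. They allow non-linear and non-differentiable scores and general exchangeable weights. They keep $p$ and $K$ fixed and prove convergence of distribution functions, with a bound on the linearization error that is never of smaller order than $N^{-1/6}$. Convergence in total variation cannot hold in that generality. Efron's bootstrap has a discrete conditional law, and so does the Bayesian bootstrap of a median. For the weighted likelihood bootstrap in a smooth parametric model of fixed dimension, convergence in total variation is noted by \citet{Pompe} in a study of Edgeworth expansions.

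Bootstrap results in growing dimension usually concern particular families of sets. \citet{Mammen} and \citet{CB} treat linear contrasts, without an estimated nuisance function. In debiased machine learning, \citet{SC} and \citet{QM} treat simultaneous bands. Such results can allow much larger $p$ than ours, but they do not approximate the whole posterior. For likelihood-based posteriors, total variation approximations are known under $p^3/N\to0$ \citep{PS} and under $p^2/N\to0$ \citep{Kat}. Those arguments start from the formula for the posterior density, whereas $\Pi$ is given only implicitly by \eqref{eq:ee}. Finally, \citet{Velez} shows that for fixed $p$ the estimator $\hat\theta$ can have a first-order bias when $K$ is of order $\sqrt N$.

\section{Bootstrap consistency in Hellinger distance with growing dimension}\label{sec:main}

\subsection{Notation and standardization}

From now on $p$, $K$, the score and the law of $O$ may all depend on $N$. The solution $\theta_k(w)$ is chosen measurably, and is arbitrary when \eqref{eq:ee} has no root. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and $|u|_Q^2=u^\top Qu$. The standard Normal law on $\R^p$ is $\gamma$. The Hellinger distance is defined by $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It is related to total variation and relative entropy by
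\[
d_{TV}\le d_H,\qquad d_H^2\le 2d_{TV},\qquad d_H^2\le\KL .
\]

Let $L=M^{-1}V^{1/2}$, so that $\Sigma=LL^\top$, and define
\[
\psi(o;t,h)=V^{-1/2}m(o;\theta_0+Lt,h),\qquad x_h=-\psi(O;0,h),\qquad A_h=\partial_t\psi(O;0,h).
\]
With $x=x_{h_0}$ we have $\E x=0$, $\E xx^\top=I$ and $\E A_{h_0}=I$. The tails of $x$ enter through
\[
\lambda=\big\|\E\{\min(|x|^2,n)\,xx^\top\}\big\|,
\]
which is always finite.

\subsection{Assumptions}

Let $H_N\subseteq\mathcal H$ be a non-empty, non-random set that contains all of $\hat h_1,\ldots,\hat h_K$ with probability at least $1-\pi_N$. The following are required for every $h\in H_N$. The numbers $a,\kappa,\delta,b,q$ may depend on $N$, and $\Lambda\ge1$ is a constant.

\begin{assumption}\label{A1} $|\E A_h-I|\le a$. \end{assumption}
\begin{assumption}\label{A2} $\|\E A_hA_h^\top\|\le\kappa$. \end{assumption}
\begin{assumption}\label{A3} $\E|x_h-x|^2\le\delta^2$. \end{assumption}
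\begin{assumption}\label{A4} $\sqrt N\,|\E x_h|\le b$. \end{assumption}
\begin{assumption}\label{A5}
There is a positive semi-definite matrix $Q=Q_h(O)$, with $\|\E Q\|\le\Lambda$ and $\E(\tr Q)^2\le q^2$, such that
\[
\big|u^\top\{\partial_t\psi(O;t,h)-A_h\}v\big|\le|u|_Q\,|v|_Q\,|t|_Q
\qquad\text{for all }u,v,t\text{ with }|t|_Q\le1 .
\]
For every sample and all positive weights, the set of roots of $\sum_{i=1}^nw_im(O_i;\theta,h)$ is connected or empty.
\end{assumption}

Our bounds are in terms of
\begin{equation}\label{eq:eps}
\eps^2=\frac{K^2\{p(\kappa+\lambda)+q^2\}}{N}+K(a^2+\delta^2)+b^2 .
\end{equation}
The letter $C$ denotes constants that depend only on $\Lambda$.

\medskip
\noindent\textbf{Notes:}
\begin{enumerate}
\item For linear scores Assumption~\ref{A5} holds automatically with $Q=0$, and $C$ is an absolute constant.

\item In the setting of Theorem~\ref{thm:SS}, the first three assumptions of \citet{SS} say that $a\to0$, $\kappa=O(1)$ and $\delta\to0$. Their fourth, which combines Neyman orthogonality with a rate condition, implies $b\to0$. Also $\lambda/n\to0$ by dominated convergence. Thus $\eps\to0$, and second moments suffice.

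\item In growing dimension the natural moment condition is that, for all unit vectors $u,v$ and all $h\in H_N$,
\begin{equation}\label{eq:mom}
\E(u^\top x)^4\le\Lambda,\qquad \E(u^\top A_hv)^2\le\Lambda,\qquad \E(u^\top Q_hu)^2\le\Lambda .
\end{equation}
Summing over coordinates shows that $\lambda\le\Lambda p$ and that we may take $\kappa=\Lambda p$ and $q^2=\Lambda p^2$. The first term of \eqref{eq:eps} is then at most $3\Lambda K^2p^2/N$.

\item Assumption~\ref{A5} is a self-concordance condition in the spirit of \citet{Bach}. Suppose that $m=\phi\,g(O,\phi^\top\theta;h)$ for a vector $\phi=\phi(O;h)$, where $g$ is non-decreasing in its second argument and has a 1-Lipschitz derivative in it. Logistic regression is an example. The inequality holds with $Q=V^{-1/2}\phi\phi^\top V^{-1/2}+L^\top\phi\phi^\top L$. The roots are the minimizers of a convex function, so they form a connected set.
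\end{enumerate}

\subsection{Results for linear and non-linear scores}

We represent the Dirichlet weights by independent standard exponential variables $\omega_j$, giving observation $i$ a weight proportional to $\omega_{j(i)}$. For independent weights $j(i)=i$, and for shared weights $j(i)$ is the position of $i$ in its fold. Let $\theta(\omega)$ be the resulting average of roots. Then $\hat\theta_{BB}=\theta(\omega)$ and $\hat\theta=\theta(\one)$, where $\one=(1,\ldots,1)$. Put
\[
y=x1_{\{|x|^2\le n\}}-\E\big(x1_{\{|x|^2\le n\}}\big),\qquad
z_j=\frac1{\sqrt N}\sum_{i:\,j(i)=j}y_i,\qquad
W(\omega)=\sum_j\omega_jz_jz_j^\top ,
\]
where $y_i$ is the value of $y$ at $O_i$. Define the remainder $R$ by
\begin{equation}\label{eq:R}
\sqrt N\,L^{-1}\{\theta(\omega)-\theta_0\}=\sum_j\omega_jz_j+R(\omega).
\end{equation}

For weak convergence it is enough that $R$ be small. An arbitrarily small perturbation can make a continuous law discrete, so we must also control the derivatives of $R$ in the weights. For a vector-valued function $g$ of $\omega$, let $\Gamma_0(g)=|g|^2$ and
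\[
\Gamma_r(g)=\sum_{j_1,\ldots,j_r}\omega_{j_1}\cdots\omega_{j_r}\,|\partial_{j_1}\cdots\partial_{j_r}g|^2 ,\qquad \partial_j=\partial/\partial\omega_j .
\]
The first proposition bounds $R$ and its derivative by a single polynomial in the weights.

\begin{proposition}\label{prop:exp}
Suppose that Assumptions~\ref{A1}--\ref{A5} hold with $\pi_N=0$ and $\eps\le1/2$. There are constants $c_0\in(0,1]$ and $C_0$, depending only on $\Lambda$, and a vector-valued polynomial $P(\omega)$ with data-dependent coefficients, such that:
\begin{enumerate}
\item $P$ has degree at most three, and the entries of $W-I$ are among its components;
\item on $\{|P|<c_0\}$, the function $R$ is continuously differentiable and
\[
|R|\le C_0|P|,\qquad \Gamma_1(R)\le C_0^2\{|P|^2+\Gamma_1(P)\};
\]
\item $\E|P(\omega)|^2+\E|P(\one)|^2\le C\eps^2$, where the expectations are over data and weights.
\end{enumerate}
\end{proposition}

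The second proposition involves only the weights, and will be applied conditionally on the data.

\begin{proposition}\label{prop:hell}
Let the vectors $z_j\in\R^p$, the polynomial $P$ and the measurable function $R$ be non-random and satisfy parts 1 and 2 of Proposition~\ref{prop:exp}. Put
\[
F=\sum_j(\omega_j-1)z_j+R(\omega)-R(\one),\qquad \sigma^2=\E|P(\omega)|^2+|P(\one)|^2 .
\]
Then $d_H^2(\mathcal L(F),\gamma)\le C\sigma^2$, with a constant depending only on $c_0$ and $C_0$.
\end{proposition}

The proof partitions the space of weights into the $p$-dimensional families $\{(\omega_je^{z_j^\top v})_j:v\in\R^p\}$. These are exponential tilts of the kind used by \citet{Efron}. After a set of small probability is removed, $F$ is one-to-one on each family, so its conditional density is given by a change of variables. The logarithmic Sobolev inequality then bounds the relative entropy, and the first-order terms cancel exactly. That inequality has been used for Laplace approximations by \citet{KGB}, and the same cancellation between a trace and a log-determinant underlies the transport inequality of \citet{Talagrand}.

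The two propositions lead to the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A5}, for all $N$, $p$ and $K$, and for independent or shared weights:
\begin{enumerate}
\item on an extension of the probability space there is $\xi\sim\Nor(0,\Sigma)$ such that
\[
\E\min\Big[1,\ \big|\Sigma^{-1/2}\{\sqrt N(\hat\theta-\theta_0)-\xi\}\big|^2\Big]\le C\eps^2+\pi_N ;
\]
\item the posterior satisfies
\[
\E\,d_{TV}^2\{\Pi,\Nor(0,\Sigma)\}\le\E\,d_H^2\{\Pi,\Nor(0,\Sigma)\}\le C\eps^2+2\pi_N .
\]
\end{enumerate}
In particular, under \eqref{eq:mom} both bounds are at most $C\{K^2p^2/N+K(a^2+\delta^2)+b^2+\pi_N\}$.
\end{theorem}

By Note 2, this contains Theorem~\ref{thm:SS} and strengthens its posterior statement to total variation. The frequentist statement has no such strengthening, since $\hat\theta$ may be discrete.

Together the two parts give coverage. The next result includes one- and two-sided intervals for any contrast, and joint ellipsoids of any fixed shape for all $p$ coordinates.

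\begin{corollary}\label{cor:cover}
Suppose that Assumptions~\ref{A1}--\ref{A5} hold with $\eps\to0$ and $\pi_N\to0$. Let $g_N$ be non-random, non-constant polynomials on $\R^p$ of degree at most two. For $\alpha\in(0,1)$, let $\hat c$ be the posterior $(1-\alpha)$-quantile of $g_N(\hat\theta_{BB}-\hat\theta)$. Then the credible set $\{\theta:g_N(\theta-\hat\theta)\le\hat c\}$ contains $\theta_0$ with probability tending to $1-\alpha$.
\end{corollary}

\subsection{Sharpness}

No method can improve on the rate $p/\sqrt N$ uniformly. \citet[Proposition 3.1 and its proof]{DMR} show that, for $p\ge2$, the minimax total variation risk for estimating a centred Normal law on $\R^p$ from $N$ observations is at least a constant multiple of $\min(1,p/\sqrt N)$. This applies to the score $m=\theta-O$ with $O\sim\Nor(0,\Sigma)$, which satisfies \eqref{eq:mom} with $\Lambda=3$.

For the Bayesian bootstrap we can say more. Part 1 below gives a lower bound under every data distribution, for a class that includes the augmented inverse probability weighted scores. Part 2 shows that the product $Kp$ in Theorem~\ref{thm:main} is needed even for weak convergence of one coordinate. For fixed $p$, the bias of $\hat\theta$ in part 2 is the phenomenon found by \citet{Velez}.

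\begin{theorem}\label{thm:sharp}
Let the weights be independent across folds.
\begin{enumerate}
\item Let $m(O;\theta,h)=\theta-\phi(O;h)$, let $K$ be fixed, let $p\to\infty$, and put $\varrho=\min(1,p/\sqrt N)$. If $\pi_N\to0$ and Assumption~\ref{A3} holds with $\delta=o(\varrho)$, then
\[
\liminf_{N\to\infty}\ \varrho^{-1}\,\E\,d_H\{\Pi,\Nor(0,\Sigma)\}>0 .
\]
\item Let $K,p\ge2$ be any sequences with $K(p-1)/\sqrt N\to c\in(0,\infty)$. There are linear scores with no nuisance parameter and $\Sigma=I$, satisfying \eqref{eq:mom} with $\Lambda=3$, for which the following holds. The first coordinate of $\sqrt N(\hat\theta-\theta_0)$ converges weakly to $\Nor(c,1)$, and so does the first marginal of $\Pi$ in probability. The equal-tailed $(1-\alpha)$ credible interval for that coordinate has limiting coverage
\[
\Phi(z-2c)-\Phi(-z-2c)<1-\alpha,\qquad z=\Phi^{-1}(1-\alpha/2).
\]
\end{enumerate}
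\end{theorem}

\begin{corollary}
Let $m=\theta-\phi(O;h)$, with $K$ fixed and independent weights. Suppose that \eqref{eq:mom} holds and that Assumptions~\ref{A3} and \ref{A4} hold with $\delta,b,\pi_N\to0$. Then $d_{TV}\{\Pi,\Nor(0,\Sigma)\}\to0$ in probability if and only if $p^2/N\to0$.
\end{corollary}

Sufficiency is Theorem~\ref{thm:main} with $a=q=0$. For necessity, apply part 1 of Theorem~\ref{thm:sharp} along a subsequence on which $p^2/N$ is bounded away from zero.

\section{Application to the partially linear model}\label{sec:plm}

We extend the model simulated by \citet{SS} so that the effect of the binary treatment $Z$ depends on $p$ known functions $\phi(X)$ of the covariates:
\[
Y=Z\,\theta_0^\top\phi(X)+g_0(X)+U,\qquad \E(U\mid X,Z)=0 .
\]
The nuisance parameter is $h=(k,e)$, with true values $k_0=\E(Y\mid X)$ and $e_0=\E(Z\mid X)$. The partialling-out score is
\[
m(O;\theta,h)=\phi\,(Z-e)\{(Z-e)\phi^\top\theta-Y+k\}.
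\]
Suppose that $\E(U^4\mid X,Z)$, $|\theta_0^\top\phi|$ and $\sup_{|u|=1}\E(u^\top\phi)^4$ are bounded, and that the eigenvalues of $M$ and $V$ are bounded away from zero, all uniformly in $N$. Let $K$ be fixed. Let $H_N$ consist of the pairs with $0\le e\le1$, $\|e-e_0\|_{L^4}\le r$ and $\|k-k_0\|_{L^4}\le r$, where $r\le1$. Standardization then changes norms by bounded factors, and \eqref{eq:mom} holds.

Write $\Delta_e=e-e_0$ and $\Delta=k-k_0-\Delta_e\,\theta_0^\top\phi$. Direct calculation gives
\begin{gather*}
\E\,\partial_\theta m(O;\theta_0,h)-M=\E(\phi\phi^\top\Delta_e^2),\qquad
\E m(O;\theta_0,h)=-\E(\phi\Delta_e\Delta),\\
m(O;\theta_0,h)-m(O;\theta_0,h_0)=\phi\{\Delta_eU+(Z-e)\Delta\}.
\end{gather*}
By the Cauchy--Schwarz inequality, $a=O(\sqrt p\,r^2)$, $b=O(\sqrt Nr^2)$ and $\delta=O(\sqrt p\,r)$. Since $pr^2\le p^2/N+Nr^4$, Theorem~\ref{thm:main} gives
\[
\E\,d_H^2\{\Pi,\Nor(0,\Sigma)\}=O\Big(\frac{p^2}{N}+Nr^4+\pi_N\Big).
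\]
The usual rate $r=o(N^{-1/4})$, here measured in $L^4$, therefore suffices throughout the range $p=o(\sqrt N)$.

\section{Conclusion}

The cross-fitted Bayesian bootstrap satisfies a Bernstein--von Mises theorem in the same strong sense as a regular parametric posterior, with the optimal dependence on the dimension. The number of folds and the dimension enter the threshold through their product, so an analysis that averages fold-wise solutions should use few folds when $p$ is large.

We have not shown that the nuisance terms in \eqref{eq:eps} are optimal. Our coverage result concerns sets defined by polynomials of degree at most two, and we make no claim of coverage uniformly over all convex sets.

\appendix

\section{Technical details}

\subsection{Results used from the literature}

\begin{enumerate}
\item[(a)] The logarithmic Sobolev inequality \citep{Gross}, written for Lebesgue densities. If $f$ is a probability density on $\R^p$ and $\sqrt f$ is smooth with compact support, then
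\[
\int f\log f\le2\int|\nabla\sqrt f|^2-p-\frac p2\log(2\pi).
\]
\item[(b)] \citet[Theorem 1]{Bonis}. If $X_1,\ldots,X_N$ are i.i.d.\ in $\R^p$ with mean zero, identity covariance and finite fourth moment, then the quadratic Wasserstein distance between the law of $N^{-1/2}\sum_iX_i$ and $\gamma$ is at most $14\,p^{1/4}\,\big|\E(|X_1|^2X_1X_1^\top)\big|^{1/2}N^{-1/2}$.
\item[(c)] \citet[Theorem 8]{CW}. If $X$ has a log-concave law in any dimension and $g$ is a polynomial of degree at most two, then $\Pr\{|g(X)|\le s\}\le C\{s/\|g(X)\|_{L^2}\}^{1/2}$ for $s>0$, with an absolute constant.
\end{enumerate}
We also use the elementary bound
\begin{equation}\label{eq:four}
\E\Big|\sum_iX_i\Big|^4\le3\Big(\sum_i\E|X_i|^2\Big)^2+\sum_i\E|X_i|^4
\end{equation}
for independent centred random vectors.

\subsection{Proof of Proposition~\ref{prop:exp}}

\emph{Step 1: truncation.} Put
\[
\eta^2=\frac{\eps^2}K=\frac{p(\kappa+\lambda)+q^2}{n}+a^2+\delta^2+\frac{b^2}{K},
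\qquad \ell=\frac1n\E\{|x|^2\min(|x|^2,n)\}.
\]
Then $\ell\le p\lambda/n\le\eta^2\le1/4$. Let $x'=x1_{\{|x|^2\le n\}}$, $x''=x-x'$ and $\mu=\E x'=-\E x''$. We have $|\mu|^2\le\E|x''|^2\le\ell$ and $I-\E yy^\top=\E x''x''^\top+\mu\mu^\top$. Hence
\begin{equation}\label{eq:y}
\begin{gathered}
|y|^2\le4n,\qquad \E|x-y|^2\le\ell,\qquad \E|y|^4\le16n\ell,\\
|I-\E yy^\top|\le2\ell,\qquad I/2\preceq\E yy^\top\preceq I .
\end{gathered}
\end{equation}
Since $(p/2)^2\le(\E|y|^2)^2\le\E|y|^4$, we also obtain
\begin{equation}\label{eq:p}
p^2\le64n\ell\le64p\lambda .
\end{equation}

\emph{Step 2: the polynomial.} Fix a fold $k$ and condition on everything used to fit $h=\hat h_k$. The observations in $I_k$ remain i.i.d., and $h$ is a fixed element of $H_N$. In Steps 2--4, sums run over $I_k$, expectations are conditional, and $\omega_i$ stands for $\omega_{j(i)}$. Let $A_i$, $Q_i$ and $d_i$ be the values of $A_h$, $Q_h$ and $x_h-y$ at $O_i$. Define
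\begin{gather*}
S=\frac1{\sqrt n}\sum\omega_iy_i,\qquad J=\frac1n\sum\omega_iA_i,\qquad
B=(J-I)S-\frac1{\sqrt n}\sum\omega_id_i,\\
\bar Q=\frac1n\sum\omega_iQ_i,\qquad W_k=\frac1n\sum\omega_iy_iy_i^\top,\qquad
\tau_i=\frac2n\big(|S|_{Q_i}^2+\tr Q_i\big).
\end{gather*}
Collect these in the vector
\[
P_k=\Big(J-I,\ B,\ \bar Q-\E Q_h,\ W_k-I,\ \{(1+\omega_i)\tau_i\}_{i\in I_k}\Big),
\]
and set $P=(P_1,\ldots,P_K,W-I)$. Part 1 holds by construction.

\emph{Step 3: moments.} We show that $\E|P_k|^2\le C\eta^2$. We use only that the $\omega_i$ are i.i.d., independent of the data, with $\E\omega_i=1$ and $\E\omega_i^r\le r!$. The bound therefore also holds at $\omega=\one$.

Assumption~\ref{A2} gives $\E|A_h|^2\le p\kappa$. Splitting each mean square into squared bias and variance, we find
\begin{align*}
\E|J-I|^2&\le a^2+2p\kappa/n, & \E|\bar Q-\E Q_h|^2&\le2q^2/n,\\
\E|W_k-I|^2&\le4\ell^2+32\ell, & \E\Big|n^{-1/2}\sum\omega_id_i\Big|^2&\le b^2/K+4(\delta^2+\ell).
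\end{align*}

Next put $\tilde A_i=\omega_iA_i-\E A_h$ and $\tilde y_i=\omega_iy_i$, both of which are centred. Then
\[
(J-I)S=(\E A_h-I)S+n^{-3/2}\sum_{i\ne l}\tilde A_i\tilde y_l+n^{-3/2}\sum_i\tilde A_i\tilde y_i .
\]
The first term has mean square at most $2a^2$, because $\E SS^\top\preceq2I$. In the second, summands belonging to different unordered pairs are orthogonal, and $\E|\tilde A_i\tilde y_l|^2\le2\E|\tilde A_i|^2\le4p\kappa$. Its mean square is thus at most $8p\kappa/n$. For the third, note that
\[
|\E\tilde A_i\tilde y_i|\le2\sup_{|u|=1}\E\{(A_h^\top u)^\top y\}\le2\sqrt{\kappa p},\qquad
\E|\tilde A_i\tilde y_i|^2\le4n\,\E(\omega_i^2|\tilde A_i|^2)\le Cnp\kappa .
\]
Its mean square is thus at most $Cp\kappa/n$. It follows that $\E|B|^2\le C\eta^2$.

Finally let $S_{-i}=S-\omega_iy_i/\sqrt n$. By \eqref{eq:y}, $|S|_{Q_i}^2\le2|S_{-i}|_{Q_i}^2+8\omega_i^2\tr Q_i$. For a non-random $Q\succeq0$ we have $\E|y|_Q^2\le\tr Q$ and $\E|y|_Q^4\le4n(\tr Q)^2$. So \eqref{eq:four} gives
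\[
\E\big(|S_{-i}|_{Q_i}^4\mid O_i,\omega_i\big)\le108(\tr Q_i)^2 .
\]
Therefore $\sum_i\E\{(1+\omega_i)^2\tau_i^2\}\le Cq^2/n$, which completes the bound on $\E|P_k|^2$.

\emph{Step 4: the root and its derivative.} Put $\Lambda_1=\sqrt{\Lambda+1}$ and $c_0=1/\{4(1+\Lambda_1)\}$, and suppose that $s=|P_k|<c_0$. Then
\[
\|\bar Q\|\le\Lambda_1^2,\qquad \|W_k\|\le2,\qquad \sum\omega_i\tau_i^2\le s^2,\qquad n^{-1}\tr Q_i\le\tau_i\le1 .
\]
Let $r_i(t)=\psi(O_i;t,h)-\psi(O_i;0,h)-A_it$, and substitute $t=(S+\nu)/\sqrt n$. Equation \eqref{eq:ee} becomes $\Psi(\nu)=0$, where
\[
\Psi(\nu)=\frac1{\sqrt n}\sum\omega_i\psi(O_i;t,h)=J\nu+B+\rho(\nu),\qquad
\rho(\nu)=\frac1{\sqrt n}\sum\omega_ir_i(t).
\]
For $|\nu|\le1$ we have $|t|_{Q_i}^2\le\tau_i\le1$. Assumption~\ref{A5} then gives
\[
|u^\top\partial_tr_i(t)v|\le|u|_{Q_i}|v|_{Q_i}\tau_i^{1/2},\qquad |u^\top r_i(t)|\le|u|_{Q_i}\tau_i .
\]
Apply the Cauchy--Schwarz inequality in $i$ and take the supremum over unit vectors $u$. This yields
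\[
|\rho|^2\le\|\bar Q\|\sum\omega_i\tau_i^2,\qquad
|(\partial_\nu\rho)v|^2\le\|\bar Q\|\,\frac1n\sum\omega_i\tau_i|v|_{Q_i}^2 .
\]
Sum the second inequality over an orthonormal basis of vectors $v$, and note also that $|r_i(t)|^2\le\tau_i^2\tr Q_i$. For $|\nu|\le1$ we obtain
\begin{equation}\label{eq:rho}
|\rho|\le\Lambda_1s,\qquad |\partial_\nu\rho|\le\Lambda_1s,\qquad \frac1n\sum\omega_i|r_i(t)|^2\le s^2 .
\end{equation}

Both $|\Psi(0)|$ and $|\partial_\nu\Psi-I|$ are therefore at most $(1+\Lambda_1)s<1/4$. So $\nu\mapsto\nu-\Psi(\nu)$ is a contraction of the closed unit ball into itself. Its unique fixed point $\nu_k$ satisfies $|\nu_k|\le\frac43(1+\Lambda_1)s<1/3$. This root is isolated, and the set of roots is connected, so it is the only root.

By the implicit function theorem, $\nu_k$ is continuously differentiable on $\{|P_k|<c_0\}$, with
\[
\partial_i\nu_k=-(\partial_\nu\Psi)^{-1}\Big\{(\partial_iJ)\nu_k+\partial_iB+\frac{r_i(t)+(\partial_\nu\rho)y_i}{\sqrt n}\Big\}.
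\]
Here $\|(\partial_\nu\Psi)^{-1}\|\le4/3$ and $n^{-1}\sum\omega_i|(\partial_\nu\rho)y_i|^2\le\|W_k\|\,|\partial_\nu\rho|^2$. With \eqref{eq:rho}, this gives
\[
\Gamma_1(\nu_k)\le C\{|P_k|^2+\Gamma_1(P_k)\}.
\]

\emph{Step 5: combining the folds.} On $\{|P|<c_0\}$ we have $R=K^{-1/2}\sum_k\nu_k$. Hence $|R|^2\le\sum_k|\nu_k|^2$ and $\Gamma_1(R)\le\sum_k\Gamma_1(\nu_k)$, which proves part 2.

Step 3 gives $\sum_k\E|P_k|^2\le CK\eta^2=C\eps^2$; no independence between folds is needed. It remains to bound
\[
\E|W-I|^2\le4\ell^2+2\sum_j\E|z_j|^4 .
\]
For independent weights the sum is at most $16\ell$. For shared weights, \eqref{eq:four} bounds it by $3p^2/n+16\ell$, which is at most $C\ell$ by \eqref{eq:p}. The same bounds hold at $\omega=\one$. This proves part 3. \qed

\subsection{Proof of Proposition~\ref{prop:hell}}

In this proof, constants depend only on $c_0$ and $C_0$. Since $d_H^2\le2$, we may assume that $\sigma$ is smaller than any given positive constant. In particular $|W(\one)-I|\le1/2$, so the $z_j$ span $\R^p$ and $|z_j|\le2$.

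For $v\in\R^p$ let $\omega^v=(\omega_je^{z_j^\top v})_j$. We call $\{\omega^v:v\in\R^p\}$ the orbit of $\omega$. The Jacobian of $v\mapsto g(\omega^v)$ at $v=0$ is
\[
Dg=\sum_j\omega_j(\partial_jg)z_j^\top .
\]
This is the product of the matrix with columns $\sqrt{\omega_j}\,\partial_jg$ and the matrix with rows $\sqrt{\omega_j}\,z_j^\top$, so
\begin{equation}\label{eq:bessel}
|Dg|^2\le\|W\|\,\Gamma_1(g).
\end{equation}
Put $G=\sum_j(\omega_j-1)z_j$, and note that $DG=W$.

\emph{Step 1: a function that varies slowly along orbits.} Let $\Xi=\sum_{r=0}^3\Gamma_r(P)$. The Laguerre polynomials $L_d$ are orthonormal for the exponential law, and their $r$th derivatives satisfy
\[
\E\{\omega_1^r\,L_d^{(r)}(\omega_1)L_{d'}^{(r)}(\omega_1)\}=r!\binom dr1_{\{d=d'\}} .
\]
The quadratic form $g\mapsto\E\Gamma_r(g)$ is therefore diagonal in the basis of products of Laguerre polynomials. By Vandermonde's identity, its value on a product of total degree $d$ is $r!\binom dr$. Hence
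\begin{equation}\label{eq:EXi}
\E\,\Xi\le(1+3+6+6)\,\E|P|^2\le16\sigma^2 .
\end{equation}

On $\{\Xi<c_0^2\}$ we have $\|W\|\le2$. The product rule, the bound $|z_j|\le2$ and \eqref{eq:bessel} give
\[
|D\Gamma_r(P)|\le2r\,\Gamma_r(P)+2\{2\,\Gamma_r(P)\Gamma_{r+1}(P)\}^{1/2}.
\]
Since $\Gamma_4(P)=0$ and $DF=W+DR$, on this set
\begin{equation}\label{eq:slow}
|D\Xi|\le9\,\Xi,\qquad |DF-I|\le C_1\Xi^{1/2},\qquad\text{where }C_1=1+2C_0 .
\end{equation}
Choose $c_1>0$ with $e^9c_1<\min\{c_0^2,\,1/(4C_1^2)\}$. By Gronwall's inequality, if $\Xi(\omega)\le c_1$ and $|v|\le1$, then
\begin{equation}\label{eq:gron}
\Xi(\omega^v)\le e^9c_1\qquad\text{and}\qquad |DF(\omega^v)-I|\le1/2 .
\end{equation}

\emph{Step 2: on each orbit, $\{\Xi\le c_1\}$ is compact and $F$ is one-to-one on it.} On this set $I/2\preceq W\preceq2I$. If $|v|\to\infty$ along a sequence with $v/|v|\to u$, then every non-zero term of
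\[
u^\top W(\omega^v)u=\sum_j\omega_je^{z_j^\top v}(z_j^\top u)^2
\]
tends to $0$ or to $\infty$, and so does the sum. The set is therefore bounded in $v$, and it is closed.

Now suppose that $\omega$ and $\omega^v$ both lie in the set, with $v\ne0$ and $F(\omega^v)=F(\omega)$. Then
\[
|G(\omega^v)-G(\omega)|=|R(\omega^v)-R(\omega)|\le2C_0\sqrt{c_1}<1/10 .
\]
Put $u=v/|v|$. Since $W(\omega^{su})\succeq e^{-2s}W(\omega)$ for $s\ge0$,
\[
u^\top\{G(\omega^v)-G(\omega)\}=\int_0^{|v|}u^\top W(\omega^{su})u\,ds\ge\frac{1-e^{-2|v|}}4 .
\]
Thus $|v|\le1$, and \eqref{eq:gron} applies along the segment from $0$ to $v$. This gives the contradiction
\[
0=v^\top\{F(\omega^v)-F(\omega)\}=\int_0^1v^\top DF(\omega^{sv})v\,ds\ge|v|^2/2 .
\]

\emph{Step 3: localization.} Let $\chi=\chi_0(\Xi/c_1)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Then $1-\chi^2\le C\Xi$, and $|D\chi|^2\le C\Xi$ by \eqref{eq:slow}. By \eqref{eq:EXi}, $\E\chi^2\ge1-C\sigma^2\ge1/2$.

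Let $\Pr'$ have density $\chi^2/\E\chi^2$ with respect to the law of $\omega$, and let $\mathcal L'(F)$ be the law of $F$ under $\Pr'$. Then
\begin{equation}\label{eq:loc}
d_H^2\{\mathcal L(F),\mathcal L'(F)\}\le2(1-\E\chi^2)\le C\sigma^2 .
\end{equation}

\emph{Step 4: entropy on an orbit.} Write uniquely $\log\omega_j=\beta_j+z_j^\top v$ with $\sum_j\beta_jz_j=0$. This is a linear change of the variables $\log\omega_j$, and $\beta$ labels the orbit. Under $\Pr'$, the conditional density of $v$ given $\beta$ is
\[
f(v)\propto\chi^2\exp\Big\{\sum_j(z_j^\top v-\omega_j)\Big\}.
\]
By Step 2, $\sqrt f$ is smooth with compact support. On $\{f>0\}$,
\[
-\nabla\log f=G-2(D\chi)^\top/\chi=:\tilde G .
\]
On a neighbourhood of the support of $f$, the map $v\mapsto F$ is one-to-one and continuously differentiable, with $|DF-I|\le1/2$. So $F$ has conditional density $f(v)/\det DF$ at the image of $v$. Write $\E_f$ for integration against $f$. By (a),
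\begin{align*}
\KL\{\mathcal L'(F\mid\beta),\gamma\}
&=\E_f\big(\log f-\log\det DF+\tfrac12|F|^2\big)+\tfrac p2\log(2\pi)\\
&\le\E_f\big(\tfrac12|\tilde G|^2+\tfrac12|F|^2-p-\log\det DF\big).
\end{align*}
Integration by parts gives $\E_f(\tilde G^\top F)=\E_f\tr DF$. The last bound therefore equals
\[
\tfrac12\E_f|F-\tilde G|^2+\E_f\big(\tr DF-p-\log\det DF\big).
\]
For any matrix $X$ with $|X|\le1/2$, the series for $\log\det(I+X)$ shows that
\[
\tr X-\log\det(I+X)\le\sum_{r\ge2}|X|^r/r\le|X|^2 .
\]
Also $F-\tilde G=R-R(\one)+2(D\chi)^\top/\chi$. Averaging over $\beta$ and using the convexity of relative entropy, we obtain
\[
\KL\{\mathcal L'(F),\gamma\}\le\frac{\E\big\{\chi^2|R-R(\one)|^2+4|D\chi|^2+\chi^2|DF-I|^2\big\}}{\E\chi^2}
\le C\{\E\,\Xi+|P(\one)|^2\}\le C\sigma^2 .
\]
The proposition follows from this bound, \eqref{eq:loc} and the triangle inequality for $d_H$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

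We may assume that $\eps\le1/2$. Whenever $\hat h_k\notin H_N$, replace it by a fixed element of $H_N$. The new estimate still does not use $I_k$, and the pair $(\hat\theta,\Pi)$ changes with probability at most $\pi_N$. We may therefore assume that $\pi_N=0$.

By \eqref{eq:R}, $\sqrt NL^{-1}(\hat\theta_{BB}-\hat\theta)$ is the vector $F$ of Proposition~\ref{prop:hell}. Apply that proposition conditionally on the data, and take expectations using part 3 of Proposition~\ref{prop:exp}. Since $d_H$ is invariant under invertible linear maps, this proves part 2.

For part 1, consider separately the events $|P(\one)|<c_0$ and $|P(\one)|\ge c_0$. We get
\[
\E\min\Big\{1,\Big|\sqrt NL^{-1}(\hat\theta-\theta_0)-N^{-1/2}\sum_{i=1}^Ny_i\Big|^2\Big\}\le C\,\E|P(\one)|^2\le C\eps^2 .
\]
Let $X_i=(\E yy^\top)^{-1/2}y_i$. By \eqref{eq:y},
\[
\E\Big|N^{-1/2}\sum_i(y_i-X_i)\Big|^2=|(\E yy^\top)^{1/2}-I|^2\le4\ell^2 .
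\]
For a unit vector $u$, the identity $y=x'-\mu$, the bound $|\mu|\le1$ and \eqref{eq:p} give
\[
\E\{|y|^2(u^\top y)^2\}\le4\,\E\big[(|x'|^2+1)\{(u^\top x')^2+1\}\big]\le4(\lambda+p+2)\le C\lambda .
\]
Hence $|\E(|X_1|^2X_1X_1^\top)|\le C\sqrt p\,\lambda$. By (b), on an extension of the probability space there is $\xi_0\sim\gamma$ with
\[
\E\Big|N^{-1/2}\sum_iX_i-\xi_0\Big|^2\le Cp\lambda/N\le C\eps^2 .
\]
Take $\xi=L\xi_0$, and use $|L^{-1}v|=|\Sigma^{-1/2}v|$. \qed

\subsection{Proof of Corollary~\ref{cor:cover}}

Put $g(v)=g_N(Lv/\sqrt N)$. An increasing affine transformation of $g_N$ does not change the credible set, so we may assume that $g$ has mean zero and variance one under $\gamma$. Then $g(v)=v^\top Tv-\tr T+u^\top v$, with $T$ symmetric and $2|T|^2+|u|^2=1$. Let $\Phi_g$ be the distribution function of $g$ under $\gamma$. Applying (c) to $g$ minus a constant gives $|\Phi_g(s)-\Phi_g(s')|\le C|s-s'|^{1/2}$.

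Part 2 of Theorem~\ref{thm:main} gives $\Phi_g(\hat c)=1-\alpha+o_P(1)$. By part 1, $\sqrt NL^{-1}(\theta_0-\hat\theta)=\xi_0+\nu$, where $\xi_0\sim\gamma$ and $|\nu|=o_P(1)$. Since $\E|T\xi_0|^2\le1$,
\[
|g(\xi_0+\nu)-g(\xi_0)|\le(2|T\xi_0|+1)|\nu|+|\nu|^2=o_P(1).
\]
Thus $\Phi_g\{g_N(\theta_0-\hat\theta)\}$ differs from a uniform variable by $o_P(1)$. The result follows from the monotonicity of $\Phi_g$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Part 1}

Suppose that $\E\,d_H=o(\varrho)$ along a subsequence, and work along that subsequence. For $i\in I_k$, let $x_i$ and $\hat x_i$ be the values of $x$ and $x_{\hat h_k}$ at $O_i$, and let $\bar x_k$ be the average of the $\hat x_i$ over $I_k$. Then
\[
F=\sqrt NL^{-1}(\hat\theta_{BB}-\hat\theta)=\frac{\sqrt N}K\sum_k\sum_{i\in I_k}w_i^{(k)}(\hat x_i-\bar x_k).
\]
If $p>N$, then $F$ lies in a proper subspace and $d_H=\sqrt2$. So $p\le N$ eventually. Given the data, $F$ is a linear image of the uniform law on a product of simplices, and its law is log-concave. It has mean zero and covariance $\hat X^\top\hat X$, where $\hat X$ has rows $(\hat x_i-\bar x_k)^\top/\sqrt{N+K}$.

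We first show that this covariance must be close to $I$. Let $T$ be symmetric with $|T|=1$, and put $g(v)=v^\top Tv-\tr T$. Under $\gamma$, $g$ has mean zero and variance two. If $d_H\le1/4$, then Chebyshev's inequality shows that $|g(F)|\le3$ with conditional probability at least $1/2$. By (c), the conditional $L^2$ norm of $g(F)$ is then at most an absolute constant. The Cauchy--Schwarz inequality gives
\[
\Big|\int g\,d\mu-\int g\,d\gamma\Big|\le d_H(\mu,\gamma)\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\gamma)}\big)
\]
for any law $\mu$. Taking the supremum over $T$, we find that $|\hat X^\top\hat X-I|\le Cd_H$ whenever $d_H\le1/4$. Hence $|\hat X^\top\hat X-I|=o_P(\varrho)$.

Let $X$ have rows $x_i^\top/\sqrt N$. Conditioning on the training data of each fold and using Assumption~\ref{A3}, we have
\[
N^{-1}\sum_i|\hat x_i-x_i|^2=O_P(\delta^2),\qquad |\bar x_k|^2=O_P(\delta^2+p/N).
\]
Since also $\E|X|^2=p$, it follows that $|X-\hat X|=O_P(\delta+\sqrt{p/N})$. Now
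\[
|X^\top X-\hat X^\top\hat X|\le(2\|\hat X\|+|X-\hat X|)\,|X-\hat X| .
\]
As $p\to\infty$ and $p\le N$, we conclude that
\begin{equation}\label{eq:toogood}
|X^\top X-I|=o_P(p/\sqrt N),\qquad\text{and hence}\qquad \tr X^\top X=p\{1+o_P(1)\}.
\end{equation}

We show that no sequence of distributions satisfies \eqref{eq:toogood}. Take an independent copy $(x_i^*)$ of the sample, and put $U_i=(x_ix_i^\top-x_i^*x_i^{*\top})/N$. The $U_i$ are independent and symmetrically distributed, and $|\sum_iU_i|^2=o_P(p^2/N)$. Attach independent random signs to them and condition on the $U_i$. By \eqref{eq:four} and the Paley--Zygmund inequality, the squared norm of the signed sum is at least $\frac12\sum_i|U_i|^2$ with conditional probability at least $1/16$. The signed sum has the law of $\sum_iU_i$, so $\sum_i|U_i|^2=o_P(p^2/N)$. On the other hand $\E(x_i^\top x_i^*)^2=p$, and therefore
\[
\sum_i|U_i|^2\ge\frac1{N^2}\sum_i\{|x_i|^4-2(x_i^\top x_i^*)^2\}
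\ge\frac{(\tr X^\top X)^2}N-O_P\Big(\frac pN\Big)=\{1+o_P(1)\}\frac{p^2}N .
\]
This is a contradiction. \qed

\subsection{Part 2}

Let $O=(\zeta,U)\sim\gamma$ and $\theta=(\vartheta,\mu)$, both in $\R\times\R^{p-1}$, and take
\[
m(O;\theta)=(\vartheta-\zeta-U^\top\mu,\ \ \mu-U).
\]
Then $\theta_0=0$, $M=V=I$, and \eqref{eq:mom} holds with $\Lambda=3$. For weights summing to one, the first coordinate of $\theta_k(w)$ is
\[
\sum_{i\in I_k}w_i\zeta_i+\Big|\sum_{i\in I_k}w_iU_i\Big|^2 .
\]
The hypothesis on $K$ and $p$ implies that $n\to\infty$ and $p/n\to0$.

Consider the quadratic part $T=(\sqrt N/K)\sum_k|\sum_{i\in I_k}w_i^{(k)}U_i|^2$. Its $K$ terms are independent, and given $w^{(k)}$ the $k$th is distributed as $|w^{(k)}|^2\chi^2_{p-1}$. For equal weights $|w|^2=1/n$. For Dirichlet weights, $|w|^2$ has mean $2/(n+1)$ and variance $O(n^{-3})$. In both cases $\mathrm{Var}(T)=O(p/n+p^2/n^2)\to0$. So $T\to c$ in probability for equal weights, and $T\to2c$ in probability for Dirichlet weights. Therefore
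\[
\sqrt N\hat\vartheta=N^{-1/2}\sum_i\zeta_i+c+o_P(1),\qquad
\sqrt N(\hat\vartheta_{BB}-\hat\vartheta)=S(w)+c+o_P(1),
\]
where $S(w)=(\sqrt N/K)\sum_k\sum_{i\in I_k}(w_i^{(k)}-1/n)\zeta_i$.

Let $w'$ be an independent copy of the weights. Given $w$ and $w'$, the pair $(S(w),S(w'))$ is centred Normal. The variance of $S(w)$ is $K^{-1}\sum_k(n|w^{(k)}|^2-1)$, which tends to one in probability. The covariance has mean zero and variance at most $1/n$. The pair thus converges weakly to two independent standard Normal variables. It follows that $\Pr\{S(w)\le s\mid\text{data}\}$ has mean tending to $\Phi(s)$ and variance tending to zero. This proves the two weak limits.

The endpoints of the credible interval, multiplied by $\sqrt N$, are consequently $N^{-1/2}\sum_i\zeta_i+2c\pm z+o_P(1)$. This gives the stated coverage. \qed

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{Bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 384--414.

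\bibitem[Bonis(2020)]{Bonis} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.

\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

\bibitem[Chatterjee and Bose(2005)]{CB} Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. \emph{Ann. Statist.} 33, 414--436.

\bibitem[Chernozhukov et al.(2018)]{CCD} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

\bibitem[Devroye et al.(2020)]{DMR} Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} 14, 2338--2361.

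\bibitem[Efron(1981)]{Efron} Efron, B. (1981). Nonparametric standard errors and confidence intervals. \emph{Canad. J. Statist.} 9, 139--158.

\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.

\bibitem[Kasprzak et al.(2022)]{KGB} Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

\bibitem[Katsevich(2023)]{Kat} Katsevich, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\bibitem[Lin and Han(2026)]{LH} Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

\bibitem[Mammen(1993)]{Mammen} Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21, 255--285.

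\bibitem[Panov and Spokoiny(2015)]{PS} Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein--von Mises theorem for semiparametric problems. \emph{Bayesian Anal.} 10, 665--710.

\bibitem[Pompe(2021)]{Pompe} Pompe, E. (2021). Introducing prior information in weighted likelihood bootstrap with applications to model misspecification. arXiv:2103.14445.

\bibitem[Quintas-Martinez(2022)]{QM} Quintas-Martinez, V. (2022). Finite-sample guarantees for high-dimensional DML. arXiv:2206.07386.

\bibitem[Rubin(1981)]{Rubin} Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.

\bibitem[Sabbagh and Stephens(2026)]{SS} Sabbagh, M. and Stephens, D. A. (2026). Bootstrap validity in Bayesian semi-parametric models. arXiv:2608.06670.

\bibitem[Semenova and Chernozhukov(2021)]{SC} Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econom. J.} 24, 264--289.

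\bibitem[Talagrand(1996)]{Talagrand} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

\bibitem[Velez(2024)]{Velez} Velez, A. (2024). Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.

\end{thebibliography}

\end{document}
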